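\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\bbR{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\bbL{\mathbb{L}}
\def\calX{\mathcal{X}}
\def\SL{\mathrm{SL}}
\def\SO{\mathrm{SO}}
\def\Sym{\mathrm{Sym}}
\def\tr{\mathrm{tr}}
\def\dd{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The canonical terms of the $f$-divergences of Poincar\'e and hyperboloid distributions: A short proof by moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poincar\'e and the hyperboloid distributions are exponential families which model data in hyperbolic spaces.
Nielsen and Okamura proved that, in each family, every $f$-divergence is a function of three canonical terms of the two parameters and is invariant under a group of hyperbolic isometries.
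Their proof transports the distributions by this group and classifies its orbits on pairs of parameters.
In this paper, we give a shorter proof which needs neither step.
A product of powers of two densities is a multiple of a third density of the family, so its integral can be read off from the normalizing constant.
These integrals involve only the three terms, and they determine all $f$-divergences by the Weierstrass approximation theorem.
The argument covers both families, all dimensions and all convex generators, and it also yields the correspondence between the two families.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Statistical divergences in hyperbolic models}

Data with a hierarchical structure are often represented by points of a hyperbolic space.
Two exponential families are natural models for such points: the hyperboloid distributions~\cite{BN78,Jensen81} and the Poincar\'e distributions of Tojo and Yoshino~\cite{TY18}.
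Two members of a family can be compared by an $f$-divergence~\cite{AS66,Csiszar63}, an integral for which a closed form is rarely available.
The main result of Nielsen and Okamura~\cite[Theorems 1 and 2]{NO22} is that this integral depends on the parameters $\theta,\theta'$ only through
\[
\left(|\theta|,\,|\theta'|,\,\tr(\theta'\theta^{-1})\right)
\qquad\text{or}\qquad
\left([\theta,\theta],\,[\theta',\theta'],\,[\theta,\theta']\right),
\]
and is invariant under $\SL(2,\bbR)$ or $\SO_0(1,d)$, for the Poincar\'e and the hyperboloid family respectively.
Here $|\cdot|$ is the determinant and $[\cdot,\cdot]$ is the Minkowski inner product.

The proofs known to us all go through group actions:
\begin{itemize}
\item The proof in~\cite{NO22} follows the method of maximal invariants~\cite{Eaton89}.
For each family it has three steps:
(a) the group acts on the sample space and preserves the carrier measure;
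(b) this action on points matches an action on parameters, so that $f$-divergences are invariant;
(c) two pairs of parameters with the same three terms lie on the same orbit.
Step (c) is a reduction to normal form, carried out once for matrices and once for Minkowski vectors.

\item A second proof of step (c) for matrices is given in~\cite[Remark 1]{NO23}.
As we recall it, that proof uses the polynomial $|(1-t)\theta+t\theta'|$, whose homogeneous form also appears below.

\item Recently, Nielsen and Okamura~\cite{NO26} developed the method for general transformation models.
There the transformation rules in (a) and (b) are hypotheses, and for a transitive action the orbits of pairs are described by double cosets, which are then to be identified in each model.
\end{itemize}

\subsection{Contributions and paper outline}

Our contribution is a proof of the same two theorems in which (a), (b) and (c) are all absent.
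We write the densities $\rho_\theta$ with respect to the carrier measure $\mu$, and consider
\begin{equation}\label{eq:moments}
\int \rho_\theta^{\,m}\,\rho_{\theta'}^{\,n}\,\dd\mu \qquad\text{for integers } m\ge1,\ n\ge0.
\end{equation}
These are the moments of a bounded random vector, so they determine every $f$-divergence.
They are also explicit, since the integrand is a multiple of $\rho_{m\theta+n\theta'}$.
The three canonical terms then arise from the three coefficients of a quadratic form in $(m,n)$, and the group invariance comes last, as a consequence.
Besides basic measure theory, we use only the definition of the densities and the Weierstrass approximation theorem.

The ingredients are classical.
That a measure on a square is determined by its moments is the uniqueness part of the Hausdorff moment problem~\cite{HS33}.
Integrals of the form~\eqref{eq:moments} with nonnegative real exponents of sum one make up the Hellinger transform, which characterizes a statistical experiment up to equivalence~\cite{Torgersen91}.
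Nielsen and Nock~\cite{NN14} evaluate the integrals with exponents of sum one from the log-normalizer, and use the moments of the likelihood ratio to expand $f$-divergences in series when $f$ is analytic and the natural parameter space is affine.
In the hyperbolic families, the likelihood ratio can have an infinite second moment (take $\theta=2\theta'$).
We therefore take moments of the pair of densities, which is bounded.
The exponents no longer sum to one, and this is harmless because the parameter space is a convex cone.

We treat the Poincar\'e distributions in \S\ref{sec:Poincare} (Proposition~\ref{prop:moments} and Theorem~\ref{thm:Poincare}).
In \S\ref{sec:hyperboloid}, we treat the hyperboloid distributions (Theorem~\ref{thm:hyperboloid}) and the correspondence between the two families.
We conclude in \S\ref{sec:conclusion}.
As in~\cite{NO22}, the normalizing constants come with the definitions of the families.
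Appendix~\ref{app:constants} checks them by Gaussian integrals, which shows that no invariance argument is concealed in them.

\section{The Poincar\'e distributions}\label{sec:Poincare}

\subsection{An exponential family with bounded densities}

In this subsection, we recall the family and fix the notation.
The sample space is $\bbH:=\{(x,y)\in\bbR^2: y>0\}$, with the measure $\dd\mu_\bbH:=\dd x\,\dd y/y^2$.
The parameter space is the convex cone $\Sym^+(2,\bbR)$ of symmetric positive-definite $2\times2$ matrices.
For $\theta=\left[\begin{smallmatrix}a&b\\ b&c\end{smallmatrix}\right]$ in this cone and $t>0$, let
\[
\ell_\theta(x,y):=\frac{a(x^2+y^2)+2bx+c}{y},\qquad C(t):=\frac{\sqrt t\,e^{2\sqrt t}}{\pi}.
\]
The \emph{Poincar\'e distribution} $P_\theta$~\cite{TY18} is the probability measure whose density with respect to $\mu_\bbH$ is
\[
\rho_\theta:=C(|\theta|)\,e^{-\ell_\theta}.
\]
The function $\ell_\theta$ is linear in $\theta$. It is positive, since $a>0$ and $ax^2+2bx+c>0$.
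Hence $0<\rho_\theta\le C(|\theta|)$.
The group $\SL(2,\bbR)$ acts on the parameters by $g.\theta:=g^{-\top}\theta g^{-1}$.

\subsection{Statistical $f$-divergences from mixed moments}

In this subsection, we first show that the integrals~\eqref{eq:moments} determine the $f$-divergences, and then compute these integrals.

A \emph{generator} is a convex function $f:(0,\infty)\to\bbR$ with $f(1)=0$.
If two probability measures $P,P'$ have positive densities $\rho,\rho'$ with respect to a measure $\mu$, their $f$-divergence is
\[
D_f[P:P']:=\int \rho\, f\!\left(\frac{\rho'}{\rho}\right)\dd\mu .
\]
It does not depend on the choice of $\mu$.
It is well defined in $[0,+\infty]$, because $f(u)\ge\kappa(u-1)$ for some constant $\kappa$.

\begin{proposition}[Mixed moments]\label{prop:moments}
For $i=1,2$, let $P_i,P_i'$ be probability measures with positive bounded densities $\rho_i,\rho_i'$ on a measure space $(\calX_i,\mu_i)$.
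Assume that
\[
\int \rho_1^m(\rho_1')^n\,\dd\mu_1=\int \rho_2^m(\rho_2')^n\,\dd\mu_2
\qquad\text{for all integers } m\ge1,\ n\ge0.
\]
Then $D_f[P_1:P_1']=D_f[P_2:P_2']$ for every generator $f$.
\end{proposition}

\begin{proof}
Let $R$ be a bound for the four densities, and let $\lambda_i$ be the law on $[0,R]^2$ of the vector $(\rho_i,\rho_i')$ under $P_i$.
Since
\[
\int u^{m-1}v^n\,\dd\lambda_i(u,v)=\int\rho_i^m(\rho_i')^n\,\dd\mu_i,
\]
the laws $\lambda_1$ and $\lambda_2$ give the same integral to every polynomial.
By the Weierstrass theorem, every continuous function on $[0,R]^2$ is a uniform limit of polynomials.
So the two laws give the same integral to every continuous function, and hence $\lambda_1=\lambda_2$.
Finally, $\lambda_i$ is carried by $(0,R]^2$ and $D_f[P_i:P_i']=\int f(v/u)\,\dd\lambda_i(u,v)$.
\end{proof}

\begin{theorem}[Canonical terms for the Poincar\'e family, {\cite[Theorem 1]{NO22}}]\label{thm:Poincare}
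For every generator $f$, the divergence $D_f[P_\theta:P_{\theta'}]\in[0,+\infty]$ depends only on $\left(|\theta|,|\theta'|,\tr(\theta'\theta^{-1})\right)$.
Moreover, $D_f[P_{g.\theta}:P_{g.\theta'}]=D_f[P_\theta:P_{\theta'}]$ for all $g\in\SL(2,\bbR)$.
\end{theorem}

\begin{proof}
Let $m\ge1$ and $n\ge0$.
Then $m\theta+n\theta'\in\Sym^+(2,\bbR)$ and $m\ell_\theta+n\ell_{\theta'}=\ell_{m\theta+n\theta'}$.
Since $\rho_{m\theta+n\theta'}$ has integral one,
\begin{equation}\label{eq:momH}
\int_\bbH\rho_\theta^{\,m}\rho_{\theta'}^{\,n}\,\dd\mu_\bbH
=\frac{C(|\theta|)^m\,C(|\theta'|)^n}{C(|m\theta+n\theta'|)} .
\end{equation}
The right-hand side depends on $(\theta,\theta')$ only through the three terms, because
\begin{equation}\label{eq:det}
|m\theta+n\theta'|=|mI_2+n\theta'\theta^{-1}|\,|\theta|
=m^2|\theta|+mn\,|\theta|\,\tr(\theta'\theta^{-1})+n^2|\theta'| .
\end{equation}
Proposition~\ref{prop:moments} gives the first assertion.
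The second follows from the first, since $g$ preserves determinants and replaces $\theta'\theta^{-1}$ by its conjugate $g^{-\top}\theta'\theta^{-1}g^{\top}$.
\end{proof}

\begin{remark}[Other profiles]
The proof shows that the three terms determine the whole law $\lambda$ of $(\rho_\theta,\rho_{\theta'})$ under $P_\theta$.
For every Borel function $\Phi\ge0$ on $\bbR^2$, they therefore determine
\[
\int_\bbH\Phi(\ell_\theta,\ell_{\theta'})\,\dd\mu_\bbH
=\int\Phi\left(\log\frac{C(|\theta|)}{u},\,\log\frac{C(|\theta'|)}{v}\right)\frac{\dd\lambda(u,v)}{u}.
\]
By treating the positive and negative parts of $f$ separately, we see that Theorem~\ref{thm:Poincare} holds for every family of positive $\mu_\bbH$-densities of the form $h(|\theta|,\ell_\theta)$ with $h$ Borel.
So this argument, like the one by group actions, reaches beyond the exponential profile.
\end{remark}

\section{The hyperboloid distributions}\label{sec:hyperboloid}

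Let $d\ge2$.
We write a vector of $\bbR^{d+1}$ as $\theta=(\theta_0,\bar\theta)$ with $\bar\theta\in\bbR^d$, and let $[\theta,\theta']:=\theta_0\theta_0'-\bar\theta\cdot\bar\theta'$.
The forward sheet $\bbL^d$ of the unit hyperboloid consists of the points $\widetilde x:=(\sqrt{1+\|x\|^2},x)$ for $x\in\bbR^d$, where $\|\cdot\|$ is the Euclidean norm.
We identify $\bbL^d$ with $\bbR^d$, and let $\dd\mu_\bbL:=\dd x/\sqrt{1+\|x\|^2}$.
The parameter space is the convex cone $\Theta_{\bbL^d}:=\{\theta:\theta_0>\|\bar\theta\|\}$.

For $\theta\in\Theta_{\bbL^d}$, the \emph{hyperboloid distribution} $P_\theta$~\cite{BN78,Jensen81} is the probability measure whose density with respect to $\mu_\bbL$ is
\[
\rho_\theta(x):=C_d([\theta,\theta])\,e^{-[\theta,\widetilde x]},
\qquad
C_d(t):=\frac{t^{(d-1)/4}}{2(2\pi)^{(d-1)/2}K_{(d-1)/2}(\sqrt t)} .
\]
Here $K_\nu$ denotes the modified Bessel function of the second kind.
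The Cauchy--Schwarz inequality gives $[\theta,\widetilde x]>0$, and hence $0<\rho_\theta\le C_d([\theta,\theta])$.
The group $\SO_0(1,d)$ consists of the matrices $A$ of determinant one which preserve $[\cdot,\cdot]$ and $\bbL^d$.
It acts on the parameters by $\theta\mapsto A\theta$.

\subsection{Statistical $f$-divergences in arbitrary dimension}

In this subsection, we apply Proposition~\ref{prop:moments} with the Minkowski form in place of the determinant.

\begin{theorem}[Canonical terms for the hyperboloid family, {\cite[Theorem 2]{NO22}}]\label{thm:hyperboloid}
For every $d\ge2$ and every generator $f$, the divergence $D_f[P_\theta:P_{\theta'}]\in[0,+\infty]$ depends only on $\left([\theta,\theta],[\theta',\theta'],[\theta,\theta']\right)$.
Moreover, $D_f[P_{A\theta}:P_{A\theta'}]=D_f[P_\theta:P_{\theta'}]$ for all $A\in\SO_0(1,d)$.
\end{theorem}

\begin{proof}
Let $m\ge1$ and $n\ge0$.
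Then $m\theta+n\theta'\in\Theta_{\bbL^d}$, and since $\rho_{m\theta+n\theta'}$ has integral one,
\begin{equation}\label{eq:momL}
\int_{\bbR^d}\rho_\theta^{\,m}\rho_{\theta'}^{\,n}\,\dd\mu_\bbL
=\frac{C_d([\theta,\theta])^m\,C_d([\theta',\theta'])^n}
{C_d\left(m^2[\theta,\theta]+2mn[\theta,\theta']+n^2[\theta',\theta']\right)} .
\end{equation}
Proposition~\ref{prop:moments} gives the first assertion.
The second follows because $A$ preserves $[\cdot,\cdot]$.
\end{proof}

\subsection{Correspondence principle}

Proposition~\ref{prop:moments} allows the two pairs of distributions to live on different sample spaces.
In this subsection, we use this to recover the correspondence principle of~\cite[\S3.3]{NO22} without any map between $\bbH$ and $\bbL^2$.

\begin{corollary}
For $\theta=\left[\begin{smallmatrix}a&b\\ b&c\end{smallmatrix}\right]\in\Sym^+(2,\bbR)$, let $\theta_\bbL:=(a+c,a-c,2b)$.
Then $\theta_\bbL\in\Theta_{\bbL^2}$, and $D_f[P_{\theta_\bbL}:P_{\theta'_\bbL}]=D_f[P_\theta:P_{\theta'}]$ for all $\theta,\theta'\in\Sym^+(2,\bbR)$ and every generator $f$.
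\end{corollary}

\begin{proof}
We have $a+c>0$ and $[\theta_\bbL,\theta_\bbL]=4|\theta|>0$, so $\theta_\bbL\in\Theta_{\bbL^2}$.
Since $\theta\mapsto\theta_\bbL$ is linear, the denominator of~\eqref{eq:momL} for the pair $(\theta_\bbL,\theta'_\bbL)$ is $C_2(4|m\theta+n\theta'|)$.
From $K_{1/2}(s)=\sqrt{\pi/(2s)}\,e^{-s}$ we get $C_2(4t)=C(t)$.
Hence the moments~\eqref{eq:momH} and~\eqref{eq:momL} are equal, and Proposition~\ref{prop:moments} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the theorems of Nielsen and Okamura from three properties which are visible in the definitions of the two exponential families: the densities are bounded, the parameter space is a convex cone, and the normalizing constant is a function of a quadratic form.
Every $f$-divergence is then determined by the values of this form at the points $m\theta+n\theta'$.
There are three canonical terms because a quadratic form in $(m,n)$ has three coefficients (Eqs.~\eqref{eq:det} and~\eqref{eq:momL}).
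The description of the orbits in~\cite{NO22} has its own geometric interest; we have neither used nor reproved it.

\appendix
\section{Calculation of the normalizing constants}\label{app:constants}

We verify here, without any group, the known fact that the densities $\rho_\theta$ have integral one.
For $s>0$, we use the standard formulas~\cite[Eqs.~(8.432.6) and (8.469.3)]{GR}
\[
G_\nu(s):=\int_0^\infty u^{-\nu-1}e^{-u-s^2/(4u)}\,\dd u=2\left(\frac2s\right)^{\nu}K_\nu(s),
\qquad
K_{\pm1/2}(s)=\sqrt{\frac{\pi}{2s}}\,e^{-s}.
\]
In particular, $G_{1/2}(s)=2\sqrt\pi\,e^{-s}/s$ and $G_{-1/2}(s)=\sqrt\pi\,e^{-s}$.
All integrands below are positive, so the order of integration is free.

\paragraph{Poincar\'e distributions.}
Completing the square gives $\ell_\theta=\frac ay\left(x+\frac ba\right)^2+ay+\frac{|\theta|}{ay}$.
We integrate in $x$ and then put $u=ay$:
\[
\int_\bbH e^{-\ell_\theta}\,\dd\mu_\bbH
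=\int_0^\infty\sqrt{\frac{\pi y}{a}}\;e^{-ay-|\theta|/(ay)}\,\frac{\dd y}{y^2}
=\sqrt\pi\;G_{1/2}\left(2\sqrt{|\theta|}\right)=\frac1{C(|\theta|)} .
\]

\paragraph{Hyperboloid distributions.}
This calculation amounts to Barndorff-Nielsen's representation of $P_\theta$ as a mixture of normal distributions~\cite{BN78}.
Let $r:=\sqrt{1+\|x\|^2}$.
Replacing $u$ by $r^2u$ in $G_{-1/2}(\theta_0r)$ gives
\[
\frac{e^{-\theta_0r}}{r}=\frac1{\sqrt\pi}\int_0^\infty u^{-1/2}\,e^{-u-u\|x\|^2-\theta_0^2/(4u)}\,\dd u .
\]
We multiply by $e^{\bar\theta\cdot x}$ and use $\int_{\bbR^d}e^{-u\|x\|^2+\bar\theta\cdot x}\,\dd x=(\pi/u)^{d/2}e^{\|\bar\theta\|^2/(4u)}$.
Since $\theta_0^2-\|\bar\theta\|^2=[\theta,\theta]$, we obtain
\[
\int_{\bbR^d}e^{-[\theta,\widetilde x]}\,\dd\mu_\bbL
=\pi^{(d-1)/2}\,G_{(d-1)/2}\left(\sqrt{[\theta,\theta]}\right)=\frac1{C_d([\theta,\theta])} .
\]

\end{document}
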